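# COEFFICIENT-FREE MAXIMUM NORM BOUNDS FOR HIGHER ORDER HEAT EQUATIONS AND ITERATED EXTREMAL PROBLEMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Our point of departure is the following theorem of Rosenblum [9], which extends one of Davis [4]:

*Let $A$ be a closed, densely defined operator on a Hilbert space, let $h$ be a vector and let $M>0$. The problem*

$$(\alpha)\qquad \inf\{\|h-u\| : \|Au\|\le M\}$$

*has exactly one solution, and it has the form $u=(I+\lambda A^*A)^{-1}h$ with $\lambda\ge0$.*

Rosenblum's example is differentiation on $L^2(\mathbb R)$. There the resolvent is convolution with a probability density $\frac\omega2e^{-\omega|x|}$, so solving $(\alpha)$ never increases the maximum norm, however often it is repeated. We ask what remains of this when $A$ is a derivative of higher order multiplied by an arbitrary weight. Since $(I+tA^*A/n)^{-n}$ tends to $e^{-tA^*A}$, this is a question about the equation

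$$\partial_tu+(-1)^k\partial_x^k\big(a(x)\,\partial_x^ku\big)=0 .$$

Let $\Omega$ be an open interval, bounded or not, and let $a>0$ be a function such that $a$ and $1/a$ are locally integrable on $\Omega$. Put $Au=a^{1/2}u^{(k)}$, defined for all $u\in L^2(\Omega)$ such that $u^{(k-1)}$ is locally absolutely continuous and $Au\in L^2(\Omega)$. Then $A$ is closed and densely defined. Write $L=A^*A$. Our main result is

**Theorem 1.** *For each $k\ge1$ there is a constant $C_k$, independent of $a$ and $\Omega$, such that*

$$\|e^{-tL}h\|_p\le C_k^{|1-2/p|}\,\|h\|_p\qquad(t>0,\quad 1\le p\le\infty,\quad h\in L^2\cap L^p).$$

Theorem 2 below gives a pointwise bound by a maximal function, and Theorem 3 applies both results to $(\alpha)$.

For $k=1$, Theorem 1 is the classical maximum principle. For $k\ge2$ the semigroup is not positive. If $\Omega=\mathbb R$ and $a$ lies between two positive constants, the Gaussian estimates of Davies [2] give a bound depending on their ratio. Barbatis [1] treats singular coefficients that satisfy weighted Sobolev and interpolation inequalities. In dimension greater than $2k$, even uniform ellipticity does not give boundedness on every $L^p$ [3].

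Theorem 1 contains de Boor's conjecture, proved by Shadrin [10] (see also [6]): the orthogonal projections onto splines of order $k$ are bounded on $L^\infty$ independently of the knots. To see this, take $\Omega=(0,1)$ and $1/a$ integrable. Let $P$ be the projection onto polynomials of degree less than $k$, and put $r_s=(I-P)(\cdot-s)_+^{k-1}/(k-1)!$. Then

$$e^{-L}=P+\varphi\Big(\int r_s\otimes r_s\,\frac{ds}{a(s)}\Big),\qquad \varphi(x)=e^{-1/x},\quad\varphi(0)=0 .$$

If $ds/a$ tends weakly to $N\sum\delta_{s_i}$, and then $N\to\infty$, this converges to the projection onto splines with knots $s_i$. Shadrin's lower bound therefore gives $C_k\ge2k-1$. We do not determine the best constant. In the other direction, a single resolvent is an average of spline projections, by a determinantal identity of the kind found in [5]. That argument bounds an $n$-fold iterate only by $C^n$. Our proof does not use Shadrin's theorem.

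The main obstacle is that the semigroup need not be bounded on $L^\infty$ in any sector of complex times. For $a=x^{2k}$ on $(0,\infty)$ it is a Mellin convolution, and

$$Lx^{i\xi}=(\xi^2-ik\xi)\prod_{j=1}^{k-1}(\xi^2+j^2)\,x^{i\xi}.$$

This curve of eigenvalues is tangent to the imaginary axis. In the variable $\log x$, mass is transported faster than it spreads. We shall locate this transport for an arbitrary coefficient and factor the resulting delay out of the resolvent kernel. What is left has summable variation over the frequency scales.

Three devices are borrowed. Lemma 5 combines weighted positivity in the sense of Maz'ya [7] with exponential weights as in [2]. Contours that depend on the point of observation were used by Zumbrun and Howard [13].

The proof occupies six lemmas. Until its last step we assume that $k\ge2$, that $\Omega=\mathbb R$, and that $a$ and $1/a$ are bounded. The bounds are used only qualitatively, and constants implied by $\lesssim$ and $O(\cdot)$ depend on $k$ alone. After translating $a$ and multiplying it by a constant, it is enough to estimate $(e^{-L}\phi)(0)$.

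Put $d\mu=dy/a(y)$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and set

$$B_\lambda(w,z)=\int w^{(k)}z^{(k)}\,dy+\lambda\int wz\,d\mu,\qquad E_\omega(z)=B_\omega(z,\bar z)\quad(\omega>0),$$

$$\Sigma_n=\{\lambda: e^n\le|\lambda|<e^{n+1},\ |\arg\lambda|\le3\pi/4\}\qquad(n\in\mathbb Z).$$

On these sets $|B_\lambda(z,\bar z)|\gtrsim E_{|\lambda|}(z)$.

Let $\mathcal W$ consist of the functions in $C^{k-2}(\mathbb R)$ that lie in $H^k$ on each half-line and whose derivative of order $k-1$ jumps by $1$ at the origin. For these functions, $w^{(k)}$ means the derivative off the origin. By the Lax–Milgram lemma there is a unique $w_\lambda\in\mathcal W$ with

$$B_\lambda(w_\lambda,z)=0\qquad(z\in H^k(\mathbb R)).\tag{1}$$

It is analytic in $\lambda$, and a dot will denote $\partial/\partial\lambda$. Coercivity also gives

$$E_{|\lambda|}(w_\lambda)\lesssim\Gamma(|\lambda|),\qquad\text{where}\quad\Gamma(\omega)=\min_{\mathcal W}E_\omega=E_\omega(w_\omega).$$

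Clearly $\Gamma(\omega)$ increases and $\Gamma(\omega)/\omega$ decreases. The form stays coercive under conjugation by a slowly varying exponential weight. Hence $w_\lambda$, $\dot w_\lambda$ and the other solutions below decay exponentially in the $H^k$ sense, which justifies the use of weights of polynomial growth.

By (1), $K=-w_\lambda^{(k)}$ satisfies $(-1)^kaK^{(k)}=\lambda w_\lambda$, and so $(\lambda+L)K=\lambda\delta_0$. Therefore

$$(e^{-tL}\phi)(0)=-\frac1{2\pi i}\int_{\mathcal C(\rho)}e^{\lambda t}\Big(\int w_\lambda^{(k)}\phi\,dy\Big)\frac{d\lambda}\lambda\qquad(\phi\in L^2).\tag{2}$$

Here $\rho>0$ is arbitrary. The contour $\mathcal C(\rho)$ consists of the arc $|\lambda|=\rho$, $|\arg\lambda|\le\pi/2+\delta$, and the two radial rays going outward from its ends. The small number $\delta$ is fixed in Lemma 5.

For $j\in\mathbb Z$ let $V_j=[-e^j,e^j]$. Let $q_j$ be the monic polynomial of degree $k-1$ with least norm in $L^2(V_j,\mu)$. Its zeros are simple and lie in $V_j$. Define

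$$\gamma_j=\int_{V_j}q_j^2\,d\mu,\qquad\sigma_j=e^j\gamma_j,\qquad\theta_j=\big(e^j\,\Gamma(1/\sigma_j)\big)^{1/2},$$

$$\tau_j=\frac1{c_0}\int_{e^j}^{e^{j+1}}y^{2k-1}\,d\mu,\qquad c_0=k!\,(k-1)! .$$

The sequence $\gamma_j$ increases from $0$ to $\infty$. The number $\tau_j$ will play the role of the time needed to cross $[e^j,e^{j+1}]$. Define $j_0$ by $\sigma_{j_0-1}<1\le\sigma_{j_0}$.

Fix a smooth nondecreasing function $\zeta$ that rises from $0$ to $1$, with $\zeta'$ supported in $(0,1)$. Put $\zeta_j=\zeta(\log y-j)$ for $y>0$, and $\zeta_j=0$ for $y\le0$.

**Lemma 1.** (i) *If $z\in H^k(\mathbb R)$, $0\le i<k$ and $|y|\le e^{j+1}$, then*

$$e^{j(i+1-k)}|z^{(i)}(y)|\lesssim\Big(e^j+\frac1{\omega\gamma_j}\Big)^{1/2}E_\omega(z)^{1/2}.$$

*The same holds for $z\in\mathcal W$ if $1$ is added on the right.*

(ii) *For each $j$ we have $\tau_i\lesssim e^i\gamma_j$ for all $i\le j+1$, with $O(1)$ exceptions.*

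(iii) *Always $\theta_j\lesssim1$. If $b<i\le j<b'$, and $\tau_m\le\sigma_b$ whenever $b<m<b'$, then*$$\theta_j^2\lesssim\gamma_i/\gamma_j+e^{2(b-i)}+e^{j-b'}.$$

**Proof.** If $\pi$ is the polynomial of degree at most $k-2$ that interpolates $F$ at the zeros $y_1,\dots,y_{k-1}$ of $q_j$, then

$$F(y)-\pi(y)=q_j(y)\,F[y_1,\dots,y_{k-1},y].\tag{3}$$

A divided difference of order $m$ is bounded by $\sup|F^{(m)}|$ over the convex hull of its nodes.

We also need that every polynomial $P$ of degree less than $k$ satisfies

$$\max_{V_j}|P|\lesssim e^{j(k-1)}\gamma_j^{-1/2}\|P\|_{L^2(V_j,\mu)}.\tag{4}$$

Indeed, factor $P$. Replace the roots of modulus at most $2e^j$ by their real parts and the other roots by $0$, and add roots at $0$ until there are $k-1$. The resulting monic polynomial $q$ has $|P|\gtrsim e^{-j(k-1)}|q|\max_{V_j}|P|$ on $V_j$.

To prove (i), let $F$ be $z$ minus its Taylor polynomial of degree $k-1$ at $0-$. On $V_{j+1}$ we have $|F^{(k-1)}|\lesssim\rho$, where $\rho=e^{j/2}\|z^{(k)}\|_2$, with $1$ added if $z\in\mathcal W$. Consequently $|(F-\pi)^{(i)}|\lesssim\rho e^{j(k-1-i)}$ there. By (3), the polynomial $P=z-(F-\pi)$ has norm $\lesssim\|z\|_\mu+\rho\gamma_j^{1/2}$ in $L^2(V_j,\mu)$. Now apply (4).

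For (ii), if $i<j$ and $q_j$ has no zero in $[e^{i-1},e^{i+2}]$, then $|q_j|\gtrsim e^{i(k-1)}$ on $[e^i,e^{i+1}]$.

For (iii), let $\chi=1-\zeta(\log|y|-j+1)$ and $F_0=y_+^{k-1}/(k-1)!$. Interpolate $F_0$ as in (3). The competitor $\chi(F_0-\pi)\in\mathcal W$ shows that $\theta_j\lesssim1$.

In the second assertion we may thus assume $j\ge b+3$. Put

$$F=(1-\zeta_{b+1})F_0,\qquad F_1=(\zeta_{b+1}-\zeta_{b'-1})F_0,\qquad w=F_1+\chi(F-\pi)=F_1+F-\chi\pi,$$

where $\pi$ interpolates $F$ at $k-1$ points of $V_j$ still to be chosen. The function $F$ is supported in $[0,e^{b+2}]$, and $|F^{(m)}|\lesssim e^{b(k-1-m)}$ for $m<k$. Newton's formula gives $|\pi|\lesssim e^be^{j(k-2)}$ on $V_j$. Hence

$$e^j\|w^{(k)}\|_2^2\lesssim e^{j-b'}+e^{2(b-j)},\qquad\|F_1\|_\mu^2\lesssim\sum_{b<m<b'}e^{-m}\tau_m\lesssim\gamma_b .$$

A divided difference of $F$ of order $k-1$ vanishes unless the convex hull of its nodes meets the support of $F$. By the recursion for divided differences, it is therefore $O(\min(1,e^b/Y))$, where $Y$ is the largest modulus of a node.

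If $q_j$ has a zero outside $V_{i-1}$, interpolate at the zeros of $q_j$. Then $|F-\pi|\lesssim e^{b-i}|q_j|$. Otherwise interpolate at the zeros of $q_i$. Then $|F-\pi|\lesssim|q_i|$ on $V_i$, while off $V_i$ we have $|F-\pi|\lesssim e^{b-i}|y|^{k-1}\lesssim e^{b-i}|q_j|$. In both cases $\|w\|_\mu^2\lesssim\gamma_i+e^{2(b-i)}\gamma_j$. Since $\theta_j^2\le e^j\|w^{(k)}\|_2^2+\|w\|_\mu^2/\gamma_j$, this proves (iii). ∎

For the next lemma let $U$ be an open interval, possibly $\mathbb R$, and let $\Lambda$ be a bounded real functional on $H_0^k(U)$. Let $G_\lambda\in H_0^k(U)$ solve $B_\lambda(G_\lambda,\cdot)=\Lambda$. Then $\Gamma^*(\omega)=E_\omega(G_\omega)$ is the squared norm of $\Lambda$ with respect to $E_\omega^{1/2}$.

**Lemma 2.** *For $\rho>0$, with the suprema taken over $\lambda\in\Sigma_n$,*

$$\sum_{e^n\le\rho}e^n\sup\|w_\lambda\|_\mu^2\lesssim\Gamma(\rho),\qquad\sum_{e^n\ge\rho}e^n\sup\|G_\lambda\|_\mu^2\lesssim\Gamma^*(\rho),\tag{5}$$

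$$\sum_{e^n\ge\rho}e^{-n}\sup\|w_\lambda^{(k)}\|_2^2\lesssim\frac{\Gamma(\rho)}\rho,\qquad\sum_{e^n\le\rho}e^n\sup\|G_\lambda^{(k)}\|_2^2\lesssim\rho\,\Gamma^*(\rho).\tag{6}$$

**Proof.** Let $\lambda\in\Sigma_n$ and $e^{n-1}\le\omega\le e^{n+1}$. The defining equations give

$$B_\lambda(w_\lambda-w_\omega,z)=(\omega-\lambda)\int w_\omega z\,d\mu=\Big(\frac\lambda\omega-1\Big)\int w_\omega^{(k)}z^{(k)},$$

$$B_\lambda(G_\lambda-G_\omega,z)=(\omega-\lambda)\int G_\omega z\,d\mu,\qquad B_\lambda\Big(G_\lambda-\frac\omega\lambda G_\omega,z\Big)=\Big(1-\frac\omega\lambda\Big)\int G_\omega^{(k)}z^{(k)}.$$

By coercivity, each of the four norms in the lemma is at most a constant times its value at $\omega$. Differentiating the variational formulas for $\Gamma$ and $\Gamma^*$ gives

$$\Gamma'=\|w_\omega\|_\mu^2,\quad(\Gamma/\omega)'=-\omega^{-2}\|w_\omega^{(k)}\|_2^2,\quad(\Gamma^*)'=-\|G_\omega\|_\mu^2,\quad(\omega\Gamma^*)'=\|G_\omega^{(k)}\|_2^2 .$$

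Integrate these over $(0,\rho)$ or $(\rho,\infty)$, as appropriate. ∎

On $y>0$ we now use the variable $s=\log y$ and the measure $d\nu=y^{2k-1}d\mu$. We call $j\le s\le j+1$ *cell $j$*, and write $\int_j$ for integration over it. Thus $\int_jd\nu=c_0\tau_j$. With derivatives taken in $s$, put

$$m_j(f)=\|f\|_{H^k(j,j+1)},\qquad d_j(f)=\|f'\|_{H^{k-1}(j,j+1)},\qquad\tilde m_j(f)=\|f\|_{H^k(j-1,j+2)}.$$

The function to be studied is $v=y^{1-k}w_\lambda$.

A *run* is a maximal interval of integers on which $\lfloor\log\gamma_j\rfloor$ is constant. For each $n$ there is exactly one run $\{l,\dots,l'\}$ with $\sigma_{l-1}<e^{-n}\le\sigma_{l'}$, and we put $l_n=l$. Note that $l_n\le j_0$ for $n\ge0$. Let

$$\alpha_n=\sup_{\lambda\in\Sigma_n}|\lambda|\,\|\dot v\|_{H^{k-1}(l_n,\,l_n+1)}.$$

The next lemma controls everything to the left of cell $l_n$. Its hypothesis involves only the positive half-line.

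**Lemma 3.** *If $\lambda\in\Sigma_n$ and $l=l_n$, then $m_{l-1}(v)+m_l(v)\lesssim1$ and $\alpha_n\lesssim1$. Suppose that $\omega^*\ge1$, $J^*\ge j_0$ and $R\ge1$, and that at most $R$ integers $j\le J^*$ satisfy $\omega^*\tau_j\ge1$. Then*

$$\sum_{1\le e^n\le\omega^*}\alpha_n\lesssim R .$$

**Proof.** Choose $j$ in the run with $\sigma_{j-1}<e^{-n}\le\sigma_j$. Then $|\lambda|\gamma_l\gtrsim e^{-j}$, and Lemma 1(iii) gives $E_{|\lambda|}(w_\lambda)\lesssim e^{-j}$. Lemma 1(i), applied at scale $l$, yields the bound on $v$.

For $i<k$ and $y$ in cell $l$, let $\Lambda z=e^{l(i+1-k)}z^{(i)}(y)$ on $H^k(\mathbb R)$. By Lemma 1(i), $\Gamma^*(1/\sigma_l)\lesssim e^l$. Differentiating (1) gives

$$\lambda\,\Lambda\dot w_\lambda=-\lambda\int w_\lambda G_\lambda\,d\mu=\int w_\lambda^{(k)}G_\lambda^{(k)}.$$

The norm defining $\alpha_n$ is comparable to the quadratic mean of these quantities over $i$ and $y$.

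For $\sigma_{l-1}<e^{-n}\le\sigma_l$, use the first integral and (5). For $\sigma_l<e^{-n}\le\sigma_{l'}$, use the second integral and (6). After averaging (5) and (6) over $i$ and $y$, the Cauchy–Schwarz inequality in $n$ gives

$$\sum_{n:\,l_n=l}\alpha_n\lesssim\big(e^l\,\Gamma(1/\sigma_{l-1})\big)^{1/2}+\Big(\sigma_{l'}\Gamma(1/\sigma_{l'})\,\frac{e^l}{\sigma_l}\Big)^{1/2}\lesssim\theta_{l-1}+\theta_{l'} .$$

The last step uses $\gamma_{l'}\le e\gamma_l$. In particular $\alpha_n\lesssim1$.

Let $j^*\le j_0$ be the least integer with $\sigma_{j^*}\ge1/\omega^*$. Up to an error $O(1)$, it remains to sum $\theta_j$ over the right endpoints $j$ of runs with $j^*\le j\le J^*$. Mark $j^*$, $J^*$ and the integers between them for which $\omega^*\tau_j\ge1$. The marked integers contribute $O(R)$.

Let $b<b'$ be consecutive marked integers. For $b<m<b'$ we have $\tau_m<1/\omega^*\le\sigma_b$. Let $p_1<p_2<\cdots$ be the right endpoints of runs that lie in $(b,b')$. Lemma 1(iii), with $j=p_m$ and $i=p_{\lceil m/2\rceil}$, gives

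$$\theta_{p_m}^2\lesssim e^{-m/2}+e^{p_m-b'}.$$

Each of the at most $R+1$ gaps therefore contributes $O(1)$. ∎

The following lemma shows that any one cell has a bounded total effect over all frequencies. Put $U_j=(e^{j-1},e^{j+2})$. We call $w$ a *null solution* in $U_j$ if $w\in H^k(U_j)$ and $B_\lambda(w,z)=0$ for all $z\in H_0^k(U_j)$.

**Lemma 4.** *There are numbers $\beta_{j,n}\ge0$ with $\sum_n\beta_{j,n}\lesssim1$ such that*

$$|\lambda|\int_j|fg|\,d\nu\le\beta_{j,n}\,\tilde m_j(f)\,\tilde m_j(g)$$

*whenever $\lambda\in\Sigma_n$ and both $y^{k-1}f$ and $y^kg$ are null solutions in $U_j$.*

**Proof.** After a dilation, which translates $\nu$, we may take $j=0$. Let $\chi\in C_c^\infty(U_0)$ equal $1$ on $[1,e]$, and let $w$ be a null solution. In $B_\lambda(\chi w,z)-B_\lambda(w,\chi z)$, the $\mu$-terms and the terms in $w^{(k)}z^{(k)}$ cancel. One integration by parts then gives

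$$B_\lambda(\chi w,z)=\sum_{i<k}\int_{U_0}b_i\,z^{(i)}\,dy,\qquad\|b_i\|_2\lesssim\|w\|_{H^k(U_0)}.\tag{7}$$

Thus $\chi w=\sum_i\int b_i(y)G_\lambda^{i,y}\,dy$, where $G_\lambda^{i,y}$ belongs to the functional $z\mapsto z^{(i)}(y)$ on $H_0^k(U_0)$. It follows that

$$|\lambda|\,\|\chi w\|_\mu^2\lesssim\|w\|_{H^k(U_0)}^2\sum_i\int_{U_0}e^n\sup_{\Sigma_n}\|G_\lambda^{i,y}\|_\mu^2\,dy .$$

These functionals have $\Gamma^*(\rho)\lesssim1$ for all $\rho>0$. By (5), the last factor has a bounded sum over $n\in\mathbb Z$. Apply the estimate to both solutions and use Cauchy–Schwarz. ∎

Let $Q=(\partial_s+1)\cdots(\partial_s+k-1)$. The $k$th derivatives in $y$ of $y^{k-1}f$ and $y^kg$ are $y^{-1}Qf'$ and $Qg'+kQg$. Hence

$$\mathfrak b_\lambda(f,g):=B_\lambda(y^{k-1}f,y^kg)=\int Qf'\,(Qg'+kQg)\,ds+\lambda\int fg\,d\nu .$$

Define

$$W_j(f,g)=\mathfrak b_\lambda(\zeta_jf,g)-\mathfrak b_\lambda(f,\zeta_jg).$$

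This is an integral over cell $j$ alone, and it does not depend on $\lambda$. Its top order terms cancel as in (7), and $W_j(1,1)=k\,((k-1)!)^2=c_0$. Therefore

$$|W_j(f,g)|\lesssim\|f\|_{H^{k-1}(j,j+1)}\,m_j(g).\tag{8}$$

Moreover, with $f(j)$ denoting the value at $s=j$,

$$W_j(f,g)\ \text{ and }\ \frac1{\tau_j}\int_jfg\,d\nu\quad\text{both equal}\quad c_0f(j)g(j)+O\big(d_j(f)m_j(g)+m_j(f)d_j(g)\big).\tag{9}$$

We can now define the delay. For small $\varepsilon,c>0$, and with $\omega=|\lambda|$, put

$$t_j(\omega)=\tau_j(1-\omega\tau_j/\varepsilon)_+,\qquad\kappa_j(\omega)=\min(1,\omega\tau_j),$$

$$T_J(\omega)=\sum_{j\le J}t_j,\qquad N_J(\omega)=\sum_{j\le J}\kappa_j^2,\qquad\psi_J=T_J\operatorname{Re}\lambda+cN_J .$$

Given an integer $b$, call a function *admissible* if, as a function of $y$, it lies in $H_0^k(e^b,\infty)$ after multiplication by any power of $y$. Such functions are extended by zero.

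**Lemma 5.** *There are $\varepsilon,c,\delta\in(0,1/4)$, depending only on $k$, with the following property. Let $|\arg\lambda|\le\pi/2+\delta$. Let $\Phi$ be a linear functional on the admissible functions with $|\Phi(\cdot)|\le m_i(\cdot)$, where $i\ge b$.*

(i) *If $f$ is admissible and $\mathfrak b_\lambda(f,\cdot)=\Phi$, then*

$$m_j(f)\lesssim e^{\psi_i-\psi_j},\qquad\sum_je^{2(\psi_j-\psi_i)}d_j(f)^2\lesssim1 .$$

(ii) *If $g$ is admissible and $\mathfrak b_\lambda(\cdot,g)=\Phi$, then*

$$m_j(g)\lesssim e^{\psi_j-\psi_i-\varepsilon(j-i)_+},\qquad\sum_je^{2(\psi_i-\psi_j)}d_j(g)^2\lesssim1 .$$

**Proof.** Until $\varepsilon,c,\delta$ are fixed, the implied constants do not depend on them. Write $x=\operatorname{Re}\lambda$. Let $X$ be any set of integers containing $i$, and put

$$\Delta_j=xt_j+c\kappa_j^2-\varepsilon1_X(j).$$

Define $\Psi(s)$ by $\Psi(i)=0$ and $\Psi'=\Delta_j\zeta_j'$ on cell $j$. Define $F$ by $f=e^{-\Psi}F$ in case (i), and by $g=e^\Psi\bar F$ in case (ii). Let $m_j,d_j,\tilde m_j$ refer to $F$. In either case

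$$|\mathfrak b_\lambda(e^{-\Psi}F,e^\Psi\bar F)|\lesssim m_i .\tag{10}$$

Call $j$ *light* if $\omega\tau_j\le\varepsilon$, and *heavy* otherwise. Let $\xi_j=|x|\tau_j$ for light $j$ and $\xi_j=0$ for heavy $j$. Put $\eta_j^2=\xi_j^2+\varepsilon^21_X(j)$. Then $\eta_j^2\le2\varepsilon^2$ and $|\Delta_j|\lesssim\eta_j+c\kappa_j$. We shall bound

$$Y=\sum_j(d_j^2+\eta_j^2m_j^2).$$

The term $k\int QF'\,Q\bar F$ is purely imaginary. By Plancherel's theorem,

$$\operatorname{Re}\mathfrak b_0(F,\bar F)=\int|QF'|^2\gtrsim\sum d_j^2 .$$

Expanding in $\Delta_j$ on each cell gives

$$\mathfrak b_0(e^{-\Psi}F,e^\Psi\bar F)=\mathfrak b_0(F,\bar F)-\sum\Delta_jW_j(F,\bar F)+O\Big(\sum\Delta_j^2m_j^2\Big).$$

Apply (9) to $W_j$ on every cell, and to $x\int_j|F|^2d\nu$ on the light cells. On a light cell,

$$x(\tau_j-t_j)=x\tau_j\kappa_j/\varepsilon\ge(\xi_j^2-2\delta\kappa_j^2)/\varepsilon,$$

because $\xi_j\le\kappa_j$, and $\xi_j\le\delta\kappa_j$ when $x<0$. On heavy cells use $x\ge-\delta\omega$. Young's inequality absorbs the errors $(|\Delta_j|+\xi_j)m_jd_j$, and (10) gives

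$$\sum d_j^2+\frac1\varepsilon\sum\eta_j^2|F(j)|^2\lesssim m_i+\sum\eta_j^2m_j^2+Z,$$

where

$$Z=\Big(c+\frac\delta\varepsilon\Big)\sum\kappa_j^2m_j^2+\delta\sum_{j\text{ heavy}}\omega\int_j|F|^2d\nu .$$

Since $m_j^2\lesssim|F(j)|^2+d_j^2$, a sufficiently small $\varepsilon$ yields

$$Y\lesssim m_i+Z .\tag{11}$$

To estimate $Z$, let

$$D_j=\sum_{|j'-j|\le1}\big(d_{j'}+|\Delta_{j'}|m_{j'}+1_{\{j'=i\}}\big).$$

Test the equation against the conjugate of the solution, multiplied by a nonnegative cutoff that equals $1$ on cell $j$ and is supported in $(j-1,j+2)$. The form $\mathfrak b_0$ can be written with at least one derivative on the solution, since also $\mathfrak b_0(f,g)=\int(Qf'-kQf)\,Qg'$. We obtain

$$\omega\int_j|F|^2d\nu\lesssim D_j\tilde m_j .\tag{12}$$

If $D_j/\tilde m_j$ is below a suitable constant, then $|F|\gtrsim\tilde m_j$ on cell $j$, and (12) gives $\omega\tau_j\tilde m_j\lesssim D_j$. In every case, therefore,

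$$\kappa_j\tilde m_j\lesssim D_j .\tag{13}$$

It follows that $\sum D_j^2\lesssim1+Y+c^2\sum D_j^2$, so $\sum D_j^2\lesssim1+Y$ for small $c$. On heavy cells, (12) and (13) give $\omega\int_j|F|^2d\nu\lesssim D_j^2/\varepsilon$. Thus $Z\lesssim(c+\delta/\varepsilon)(1+Y)$. Also $m_i\le\sqrt Y/\varepsilon$. Fixing $c$ and $\delta$ small enough in (11), we conclude that $Y\lesssim1$ and $\sum D_j^2\lesssim1$.

In particular $m_j\lesssim1$ for $j\in X$. The choices $X=\{i,j\}$ in (i) and $X=\{j\}\cup[i,\infty)$ in (ii) give the bounds on $m_j(f)$ and $m_j(g)$. With $X=\{i\}$, each of the two sums is at most a constant times $\sum D_j^2$. ∎

Suppose now that $\omega^*\ge1$, $J^*\ge j_0$, $R\ge1$ and $N_{J^*}(\omega^*)\le R$. Put $S=\{j\le J^*:\omega^*\tau_j\ge1\}$. Then

$$\#S\le R,\qquad\sum_{j\le J^*,\ j\notin S}(\omega^*\tau_j)^2\le R .\tag{14}$$

Call $J$ *regular* if $j_0+3\le J\le J^*$ and $J$ is at distance at least $3$ from $S\cup\{J^*\}$. Set

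$$T_J^*=\sum_{j\le J,\ j\notin S}\tau_j,\qquad r_n=e^n/\omega^*,\qquad\mathcal E_n=\alpha_n+\sum_{j\in S}\beta_{j,n}+R\,(r_n+r_n^{1/2}).$$

Part (ii) of the next lemma says that $e^{\lambda T_J^*}v$ varies slowly with $\lambda$ near cell $J$.

**Lemma 6.** *Let $\lambda\in\Sigma_n$, with $n\ge0$ and $|\arg\lambda|\le\pi/2+\delta$.*

(i) *For $j\ge l_n-1$ we have $m_j(v)\lesssim e^{-\psi_j}$.*

(ii) *If $J$ is regular and $|s-J|\le1$, then*

$$|\lambda|\,|\dot v(s)+T_J^*v(s)|\lesssim\big(\mathcal E_n+e^{-\varepsilon(J^*-J)}\big)\,e^{-\psi_J}.$$

**Proof.** Write $l=l_n$ and $\omega=|\lambda|$, and take $b=l-1$ in Lemma 5. Since $\omega\sigma_{l-1}\le e$, Lemma 1(ii) gives

$$\omega\tau_j\lesssim e^{j-l}\quad\text{for all }j\le l\text{, with }O(1)\text{ exceptions.}\tag{15}$$

Hence $|\psi_l|\lesssim1$. By (1), $\mathfrak b_\lambda(\zeta_lv,\cdot)=W_l(v,\cdot)$. Lemma 3, (8) and Lemma 5(i) now give (i), together with

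$$\sum_{j>l}e^{2\psi_j}d_j(v)^2\lesssim1 .\tag{16}$$

For (ii), let $g$ be the admissible function with $\mathfrak b_\lambda(f,g)=f(s)$ for all admissible $f$. By (i) and Lemma 5(ii),

$$\tilde m_j(v)\,\tilde m_j(g)\lesssim e^{-\psi_J-\varepsilon(j-J)_+}\qquad(j\ge l).\tag{17}$$

Take $f=\zeta_jv$ and use (1). Then take $f=\zeta_l\dot v$ and use the derivative of (1). The results are

$$v(s)=W_j(v,g)\quad(l\le j\le J-2),\qquad\dot v(s)=W_l(\dot v,g)-\int\zeta_lvg\,d\nu .$$

By (8), $\omega|W_l(\dot v,g)|\lesssim\alpha_ne^{-\psi_J}$. We split the last integral into cells.

If $l<j\le J-2$ and $j\notin S$, we pair cell $j$ with the term $\tau_jv(s)=\tau_jW_j(v,g)$ of $T_J^*v(s)$. The principal parts cancel by (9). By (14), (16), Lemma 5(ii) and Cauchy–Schwarz, the remainders satisfy

$$\sum_j\omega\tau_j\big(d_j(v)m_j(g)+m_j(v)d_j(g)\big)\lesssim R^{1/2}r_ne^{-\psi_J}.$$

The other cells with $l\le j\le J^*$ and $j\notin S$ have $\omega\tau_j\lesssim r_n$. By (17) they contribute $O(r_ne^{-\psi_J})$ in all.

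If $j\ge l$, and either $j\in S$ or $j>J^*$, then $|j-J|\ge3$. Both $w_\lambda$ and $y^kg$ are then null solutions in $U_j$. By Lemma 4 and (17), these cells contribute at most a constant times

$$\Big(\sum_{j\in S}\beta_{j,n}+e^{-\varepsilon(J^*-J)}\Big)e^{-\psi_J}.$$

The unpaired terms of $T_J^*$ have $j\le l$ or $j\in\{J-1,J\}$. By (15) they satisfy

$$\sum\omega\tau_j\lesssim r_n+\sum_{j\le l}\min(r_n,e^{j-l})\lesssim r_n+r_n^{1/2}.$$

Since $|v(s)|\lesssim e^{-\psi_J}$, this completes the proof. ∎

**Proof of Theorem 1.** Let $\phi$ have compact support and $|\phi|\le1$. For $|\lambda|\ge1$ we have

$$\|w_\lambda^{(k)}\|_2^2\lesssim|\lambda|\,\Gamma(1)\lesssim|\lambda|e^{-j_0}.$$

So (2), with $\rho=1$, gives

$$|(e^{-tL}\phi)(0)|\lesssim e^{-j_0/2}\|\phi\|_2\qquad(1/2\le t\le1).\tag{18}$$

This disposes of the part of $\phi$ in $V_{j_0+3}$. By symmetry we may assume that $\phi$ is supported in $y\ge e^{j_0+3}$.

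Let $z$ be the $k$-fold integral of $\phi$ from the origin. Put

$$z_J=(\zeta_{J-1}-\zeta_J)z,\qquad\phi_J=z_J^{(k)},\qquad P_J=(e^{-L}\phi_J)(0)\qquad(J\ge j_0+3).$$

Since $z$ is eventually a polynomial of degree less than $k$, the series $\sum\phi_J$ converges to $\phi$ in $L^2$. It suffices to prove $\sum|P_J|\lesssim1$.

We have $|z_J|\lesssim y^k$ and $\|\phi_J\|_2\lesssim e^{J/2}$. By (1),

$$f_J(\lambda):=-\int w_\lambda^{(k)}\phi_J\,dy=\lambda\int v\,y^{-k}z_J\,d\nu .\tag{19}$$

The two expressions and Lemma 6(i) show that

$$|f_J(\lambda)|\lesssim\min\big(1,|\lambda|(\tau_{J-1}+\tau_J)\big)\,e^{-\psi_J}.\tag{20}$$

We choose a separate contour for each $J$. The function $T_J(\omega)$ is continuous and decreases to $0$, so there is a unique $\omega_J\ge1$ with

$$\omega_J\big(1-T_J(\omega_J)\big)=1 .$$

Put $R_J=N_J(\omega_J)$ and $\kappa_J^*=\kappa_{J-1}(\omega_J)+\kappa_J(\omega_J)$. Both $\omega_J$ and $R_J$ are nondecreasing in $J$, and $R_J\to\infty$ because $\tau_j\to\infty$.

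On the arc of $\mathcal C(\omega_J)$ we have $(1-T_J)\operatorname{Re}\lambda\le1$. On its rays we have $1-T_J(|\lambda|)\ge1/\omega_J$ and $\operatorname{Re}\lambda=-|\lambda|\sin\delta$. Hence

$$|e^\lambda|\,e^{-\psi_J}\lesssim e^{-cR_J}(\omega_J/|\lambda|)^3\qquad\text{on }\mathcal C(\omega_J).\tag{21}$$

From (2), (20) and (21) we get the first estimate

$$|P_J|\lesssim\kappa_J^*e^{-cR_J}.\tag{22}$$

We claim that for every $R\ge1$,

$$\sum_{J:\,R_J\le R}e^{cR_J}|P_J|\lesssim R^2 .\tag{23}$$

This implies $\sum|P_J|\lesssim\sum_{R=1}^\infty R^2e^{-c(R-1)}\lesssim1$.

To prove (23), let $J^*$ be the last index in the sum and put $\omega^*=\omega_{J^*}$. These data satisfy (14). Divide the indices into the groups

$$\mathcal J_n=\{J: j_0+3\le J\le J^*,\ e^n\le\omega_J<e^{n+1}\},\qquad1\le e^n\le\omega^* .$$

Let $J\le J'$ be the first and last members of a group, and put $\omega'=\omega_{J'}$. The definitions of $\omega_J$ and $t_j$ give

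$$\omega'\sum_{J<j\le J'}t_j(\omega')=\frac{\omega'}{\omega_J}-1+\omega'\big(T_J(\omega_J)-T_J(\omega')\big)\lesssim1+R_J .$$

Since $\kappa_j\le\omega t_j+\kappa_j^2/\varepsilon$, it follows that

$$\sum_{J\in\mathcal J_n}\kappa_J^*\lesssim R .\tag{24}$$

There are $O(R)$ indices that are not regular, and by (22) they contribute $O(R)$ to (23). Let $J\in\mathcal J_n$ be regular. Integration by parts along the contour gives

$$(1-T_J^*)P_J=-\frac1{2\pi i}\int_{\mathcal C(\omega_J)}e^\lambda\,(\partial_\lambda+T_J^*)\frac{f_J(\lambda)}\lambda\,d\lambda .$$

Also

$$|\omega_J(1-T_J^*)-1|=\omega_J|T_J(\omega_J)-T_J^*|\lesssim\mathcal E_n':=Rr_n^2+\sum_{j\in S,\ e^n\tau_j\le1}e^n\tau_j .$$

For regular $J$ we have $\omega_J(\tau_{J-1}+\tau_J)=\kappa_J^*$. Combining these facts with (19), (21), (22) and Lemma 6(ii), we obtain

$$e^{cR_J}|P_J|\lesssim\kappa_J^*\Big(\mathcal E_n'+\sum_{n'\ge n}e^{-3(n'-n)}\mathcal E_{n'}\Big)+e^{-\varepsilon(J^*-J)}.\tag{25}$$

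By Lemmas 3 and 4, the sum of $\mathcal E_n$ over $1\le e^n\le\omega^*$ is $O(R)$. The same holds for $\mathcal E_n'$, by summing geometric series. For $e^n>\omega^*$ we have $\mathcal E_n\lesssim Rr_n$. Thus the parenthesis in (25) has sum $O(R)$ over the groups. Together with (24), this proves (23).

We have shown that

$$\|e^{-tL}h\|_\infty\le C_k\|h\|_\infty\qquad(h\in L^2\cap L^\infty)\tag{26}$$

when $\Omega=\mathbb R$ and $a$, $1/a$ are bounded. This inequality is preserved under strong convergence of the semigroups in $L^2$. We use the monotone convergence theorems for closed nonnegative forms [11]. An increasing sequence with densely defined limit converges to that limit in the strong resolvent sense. A decreasing sequence with closable limit converges in the same sense to the closure of the limit.

For general $a$ and $\Omega$, take a compact interval $\Omega_0\subset\Omega$ and the coefficient $\min(a,N)1_{\Omega_0}+\eta$ on $\mathbb R$. Let $N\uparrow\infty$ and then $\eta\downarrow0$. The limit is the closed form $\int_{\Omega_0}a|u^{(k)}|^2$ on $L^2(\mathbb R)$, with its maximal domain. Indeed, the members of $H^k(\mathbb R)$ in that domain form a core: truncate $u^{(k)}$ on $\Omega_0$, integrate $k$ times, and extend beyond $\Omega_0$ with a small error in $L^2$. Finally let $\Omega_0$ increase to $\Omega$. This proves (26) in general.

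Self-adjointness gives the same bound on $L^1$. Interpolation with the contraction property on $L^2$ finishes the proof. ∎

The same argument gives a pointwise form of Theorem 1. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and extend functions on $\Omega$ by zero. For spline projections, domination by $\mathcal Mh$ itself is due to Passenbrunner and Shadrin [8].

**Theorem 2.** *Let $r>1$ and $h\in L^2(\Omega)$. For almost every $x\in\Omega$,*

$$\sup_{t>0}|(e^{-tL}h)(x)|\le C_{k,r}\,\big(\mathcal M|h|^r(x)\big)^{1/r}\qquad(k\ge2),$$

*where $C_{k,r}$ is independent of $a$ and $\Omega$. In particular, the maximal operator of the semigroup is bounded in the $L^p$ norm for $1<p\le\infty$, uniformly in $a$ and $\Omega$.*

We may assume that $r<2$, and we let $q$ be the conjugate exponent. Apply Stein's interpolation theorem [12] to $e^{-zL}$, between the real axis on $L^\infty$ and the imaginary axis on $L^2$. By Theorem 1, $e^{-zL}$ is bounded on $L^q$ for $|\arg z|<\pi/q$, uniformly in $a$ and $\Omega$. After decreasing $\delta$, the same is true of $\lambda(\lambda+L)^{-1}$ for $|\arg\lambda|\le\pi/2+\delta$.

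We return to the standing assumptions of the lemmas, and allow constants to depend on $r$.

**Lemma 7.** *If $|\arg\lambda|\le\pi/2+\delta$, then*

$$\|w_\lambda^{(k)}\|_{L^q(e^j,\,e^{j+1})}\lesssim e^{-j/r}\,\tilde m_j(v).$$

**Proof.** Dilate so that $j=0$, and use (7) with $w=w_\lambda$. Its right side can be written as $\int gz^{(k)}$ with $\|g\|_\infty\lesssim\tilde m_0(v)$. Then $u=g-(\chi w)^{(k)}$ satisfies

$$(-1)^kau^{(k)}=\lambda\chi w\in H_0^k(U_0).$$

Hence $u=\lambda(\lambda+L_0)^{-1}g$, where $L_0$ is the operator $L$ for the interval $U_0$. So $\|u\|_q\lesssim\|g\|_q$, and the lemma follows. ∎

**Proof of Theorem 2.** Let $\phi$ be bounded with compact support, and suppose $\mathcal M|\phi|^r(0)\le1$. We bound $(e^{-L}\phi)(0)$ by splitting $\phi$ into three parts.

For the part in $|y|\ge e^{j_0+3}$ we still have $|z_J|\lesssim y^k$, and now $\|\phi_J\|_r\lesssim e^{J/r}$. By Lemma 7, (20) remains true. The rest of the proof that $\sum|P_J|\lesssim1$ is unchanged.

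For $j_0-2\le j\le j_0+2$ and $|\lambda|\ge1$, Lemma 1(i) at scale $j_0+3$ with $\omega=1$ gives $\tilde m_j(v)\lesssim|\lambda|^{1/2}$. Lemma 7 and (2), with $\rho=1$, handle these cells and their reflections.

Finally let $\phi$ be supported in $V_{j_0-2}$. If $x\in V_{j_0-2}$, then $x+V_{j_0-2}\subset V_{j_0-1}$. The number $\sigma_{j_0-2}$ formed about $x$ is therefore less than $1$, and (18) holds at $x$ as well. By duality, $\|e^{-L/2}\phi\|_2\lesssim e^{-j_0/2}\|\phi\|_1$. A second use of (18) gives

$$|(e^{-L}\phi)(0)|\lesssim e^{-j_0}\|\phi\|_1\lesssim1 .$$

For each $t$, the resulting inequality passes almost everywhere to general $h$ by truncation, and to general $a$ and $\Omega$ by the strong limits used above. Countably many $t$ suffice, since $t\mapsto e^{-tL}h$ is continuous in the graph norm of $A$, and hence locally uniformly on $\Omega$. ∎

We conclude by returning to problem $(\alpha)$.

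**Theorem 3.** *Let $A$ be as in Theorem 1, let $u_0\in L^2(\Omega)$, and let $M_1,M_2,\dots$ be positive numbers. Let $u_n$ be the element of $\{u:\|Au\|_2\le M_n\}$ nearest to $u_{n-1}$ in $L^2$. Then, for all $n$,*

$$\|u_n\|_p\le C_k^{|1-2/p|}\,\|u_0\|_p\qquad(1\le p\le\infty).$$

*If $k\ge2$ and $r>1$, then also $\sup_n|u_n|\le C_{k,r}(\mathcal M|u_0|^r)^{1/r}$ almost everywhere.*

**Proof.** By Rosenblum's theorem,

$$u_n=\prod_{i\le n}(I+\lambda_iL)^{-1}u_0$$

for some $\lambda_i\ge0$. Each factor equals $\int_0^\infty e^{-s}e^{-s\lambda_iL}\,ds$. The product is therefore the average of $e^{-tL}$ against a single probability measure on $[0,\infty)$. Apply Theorems 1 and 2. ∎
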